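# Found in the Minority: $O(\log n)$ Adaptive Calls List-Decode a Ranker That Is Reliable on Any Constant Fraction of Position Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffling a prompt and aggregating the outputs is a common defense against positional bias in listwise ranking. We study a ranker of $n$ items that is always correct on a fixed, unknown set containing a fraction $p$ of all position pairs, and arbitrary elsewhere. Let $p$ be a known constant and $L=\lfloor 1/p\rfloor$. We give a polynomial-time algorithm that makes $O(\log n)$ adaptive calls and, with probability at least $1-1/n$, returns at most $L$ rankings, one of which is exactly the true one. The number of calls is optimal up to a constant factor for every $p<1$, and the list size is optimal whenever $1/p$ is not an integer. For such $p$, prompts chosen in advance require $n^{2-2/L}$ calls, whatever the aggregation rule, and random shuffles match this up to a logarithmic factor. That lower bound lets the ranker remember earlier calls. Against memoryless rankers we prove $\Omega(n)$ for every $p<1/2$, and $\Omega(n^{2-\varepsilon})$ for $p$ small enough in terms of $\varepsilon$. The results are asymptotic, with large constants depending on $p$.

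## 1 Introduction

A listwise ranker receives $n$ items in a prompt and returns them in order. When the ranker is a large language model (LLM), its output depends on where the items were placed (Liu et al., 2023), and its behavior on two items varies with the pair of positions they occupy (Tang et al., 2023). For a concrete case, let passage $a$ be better than passage $b$, and suppose the model acts as follows:

> *On 30% of the position pairs, it correctly orders whichever two passages it finds there. On the other 70%, it prefers $b$ to $a$.*

Permutation self-consistency (PSC; Tang et al., 2023) shuffles the prompt many times and returns the Kemeny aggregate of the outputs. Its authors prove consistency when some items are ordered correctly and the rest uniformly at random. Their broader aim is recovery under *arbitrary* noise, given only that part of each output is right. In our example the majority is wrong, and more shuffles do not help. If $n/2$ pairs are disputed in this way, voting on each separately leaves $2^{n/2}$ possible rankings.

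Positional bias, however, stays in the same place from call to call. Show several disputed pairs, one after another, at the same two random positions. With probability 0.3, all the answers are right together. At most three joint answers can be that frequent, however many pairs we show. The obstacle is cost, since two positions hold only one pair per call.

In this paper, we show that all $\binom n2$ comparisons can be tied together in $O(\log n)$ calls, the order needed even when most position pairs are reliable. Table 1 summarizes the bounds.

| Reliable fraction $p$ | Smallest list | Calls, prompts fixed in advance | Calls, adaptive prompts |
|---|---|---|---|
| $(1/2,1)$ | 1 | $\Theta(\log n)$ | $\Theta(\log n)$ |
| $(1/3,1/2)$ | 2 | $\tilde\Theta(n)$ | $\Theta(\log n)$ |
| $(1/4,1/3)$ | 3 | $\tilde\Theta(n^{4/3})$ | $\Theta(\log n)$ |
| $(\frac1{L+1},\frac1L)$ | $L$ | $\tilde\Theta(n^{2-2/L})$ | $\Theta(\log n)$ |

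*Table 1: Worst-case cost, for constant $p$, of a list that contains the true ranking with probability $1-1/n$. Tildes hide a factor $\log n$. For $L\ge3$, the lower bound in the third column uses a ranker with memory.*

We make three contributions. **(1)** We give an algorithm with logarithmic cost for every constant $p>0$ and prove that this cost is optimal for $p<1$. **(2)** We determine the exponent of the cost for all nonadaptive methods when $1/p$ is not an integer. In particular, no change of aggregator brings PSC near logarithmic cost when $p<1/2$. **(3)** We show that $O(\log n\log\log n)$ calls suffice even if the reliable pairs are only right with probability $1/2+\gamma$, for a constant $\gamma>0$.

## 2 Our Approach

### 2.1 Preliminaries

**Notation.** There are $n$ items with an unknown true ranking $\sigma$. A *call* places each item at one of $n$ positions and receives a ranking of all items. Throughout, $p\in(0,1]$ is a known constant and $L=\lfloor1/p\rfloor$, so that $p>1/(L+1)$. Hidden constants depend on $p$.

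**Definition 2.1.** A ranker is *$p$-reliable* if there is a set $G$ of at least $p\binom n2$ unordered position pairs such that, in every call and for every $\{i,j\}\in G$, the items at positions $i$ and $j$ are ordered as in $\sigma$.

The set $G$ is fixed in advance and unknown. The rest of the output may depend on $\sigma$, the prompt, earlier calls and all coins tossed so far. A ranker is *memoryless* if its output is a fixed function of the prompt. An algorithm is *nonadaptive* if it chooses all prompts, possibly at random, before seeing any output.

For example, a model that correctly orders the items in the first and last tenths of a long prompt, and does anything with the rest, is $0.039$-reliable.

### 2.2 Adaptive Linking

The basic operation is a *poll*. We show a few item pairs successively at one random position pair, repeat, and keep the frequent joint answers. Many polls run in the same calls. The algorithm builds on them in three stages.

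**Compression.** Consider a batch of comparisons in which every item names $O(1)$ partners. Polls make most answers predictable from a few others. We repeatedly regroup the comparisons that remain unpredictable, until $O(1)$ answers determine the entire batch. Trying all values of these answers simulates a truthful oracle for the batch, at the price of a short list.

**Insertion.** Given a sorted sample, we locate all remaining items at once. Any large set of candidate locations contains a subset whose distances from one point grow geometrically. Few polls are needed to cover all such configurations, and they leave each item $O(1)$ locations.

**Recursion.** We cut the order into short intervals and recursively sort many disjoint samples of each. One success per interval is enough for insertion. The recursive calls therefore need only constant success probability, and their costs form a geometric series.

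### 2.3 Theoretical Guarantees

**Theorem 2.1.** *For every constant $p>0$, there is a randomized polynomial-time algorithm that makes $O(\log n)$ calls to any $p$-reliable ranker and outputs at most $L$ rankings. With probability at least $1-1/n$, one of them is $\sigma$.*

*Proof sketch.* Oracle simulation keeps at most $\Lambda=\lfloor8/p\rfloor$ copies of the computation alive. A constant number of oracle batches reduces a problem on $s$ items to parallel problems on at most $s^{1/(2\Lambda)}$ items. The cost satisfies $m(s)\le\Lambda\,m(s^{1/(2\Lambda)})+O(\log s)$, so it is logarithmic. A last poll shortens the list to $L$. ∎

**Corollary 2.2.** *After $O(\log n)$ calls, $L-1$ trusted comparisons identify $\sigma$ with probability at least $1-1/n$. If one position pair in $G$ is known, $L-1$ further calls can supply these comparisons.*

Indeed, comparing a pair on which two candidates differ removes at least one of them. Appendix A contains complete proofs of all theorems and propositions.

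## 3 Comparison with Shuffling

PSC is nonadaptive, as are schedules built from rotations or other balanced designs. The next theorem covers all such methods, with any aggregator.

**Theorem 3.1.** *Fix $p\in(0,1)$ and a list size $\lambda\ge1$.*

*(a) With unrestricted computation, $O(n^{2-2/L}\log n)$ independent uniform shuffles give at most $L$ rankings that include $\sigma$ with probability at least $1-1/n$.*

*(b) Suppose $1/p$ is not an integer. A nonadaptive algorithm that outputs at most $\lambda$ rankings, and includes $\sigma$ with probability at least $1/2$ for every $p$-reliable ranker, makes $\Omega(n^{2-2/L})$ calls.*

*(c) If the algorithm in (b) need only handle memoryless rankers, it still makes $\Omega(n)$ calls for every $p<1/2$. For every $\varepsilon>0$, it makes $\Omega(n^{2-\varepsilon})$ calls once $p$ is small enough.*

*Proof sketch.* Ruling out one of $L+1$ candidates may require showing $L$ particular item pairs at a common position pair. Without knowing those pairs, such coincidences start to occur at about $n^{2-2/L}$ calls. ∎

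## 4 Sensitivity Analyses

We now examine the list size, the number of calls and the assumption of perfect accuracy on $G$.

**List size.** More calls cannot shorten the list.

**Proposition 4.1.** *Suppose $1/p$ is not an integer and $n$ is large. Any algorithm that outputs fewer than $L$ rankings misses $\sigma$ with probability at least $1/L$ for some memoryless $p$-reliable ranker.*

**Number of calls.** A much longer list cannot remove the logarithm.

**Proposition 4.2.** *For every $p<1$ there is $c>0$ with the following property. Any adaptive algorithm that makes at most $c\log n$ calls and outputs at most $n$ rankings includes $\sigma$ with probability $o(1)$ for some memoryless $p$-reliable ranker.*

**Noise on the reliable pairs.** Here errors within a call may be arbitrarily correlated.

**Proposition 4.3.** *Fix a known $\gamma>0$. Suppose each pair in $G$ is ordered correctly with probability at least $1/2+\gamma$, conditional on the prompt and the past. Then Theorem 2.1 holds with $O_{p,\gamma}(\log n\log\log n)$ calls.*

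## 5 Related Work and Future Directions

The question and the focus on position pairs come from Tang et al. (2023). Later work replaces random shuffles with balanced designs that cancel structured order effects (Li and Ding, 2026; Yuan and Yuan, 2026). We assume no structure in the errors outside $G$.

Returning a list when most data is untrusted, and resolving it with a few trusted values, follows the list-decodable and semi-verified models (Balcan et al., 2008; Charikar et al., 2017). The closest earlier result is by Meister and Valiant (2018). They use workers' joint answers on small random sets of Boolean variables to recover most of the variables despite an unreliable majority. Our polls rest on the same principle. We need exact recovery, however, and each item can occupy only one position per call.

Parallel sorting has been studied with independent errors (Feige et al., 1994) and with correct multiway comparators (Gelles et al., 2024). Augustine et al. (2026) tolerate an adversarial majority of workers when honest workers can verify earlier results. Our model has no such verification.

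Several ingredients are borrowed. Sorting around a random sample is classical (Reischuk, 1985). Lemma A.2 builds on weighted majority (Littlestone and Warmuth, 1994), which Alon et al. (2026) also adapt to rankings. Lemma A.3 is a form of approximate list decoding for direct products (Impagliazzo et al., 2010), and its rank bound adapts the local-to-global argument of Barak et al. (2011). The reweighting in Lemma A.4 follows boosting (Freund and Schapire, 1997).

Open directions include the dependence on $p$, the tradeoff between rounds and calls, and the exact nonadaptive exponent for memoryless rankers when $p<1/3$.

## 6 Conclusions

Any constant fraction of persistently reliable position pairs determines the true ranking up to a constant-size list. Adaptive prompts find that list in $O(\log n)$ calls. Once reliable pairs are a minority, prompts fixed in advance need polynomially many calls in the worst case.

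## Limitations

The results are theoretical, and we ran no experiments. The constants and the exponent of the running time grow quickly as $p$ decreases, so the algorithm is not practical for current prompt lengths. All items must fit in one prompt, and $G$ must not change between calls. We do not know whether the factor $\log\log n$ in Proposition 4.3 is necessary.

## A Proofs

### A.1 Probes and Polls

**Conventions.** Put $q=p/4$ and $\Lambda=\lfloor2/q\rfloor$. A subroutine works on a set $X$ of at most $s$ items. Write $\ell=\lceil\log_2s\rceil$ and $w=\lceil\sqrt\ell\,\rceil$. Unless stated otherwise, $s$ exceeds a large constant. "W.h.p." means failure probability at most $s^{-a}$, where the constant $a$ can be made as large as desired by increasing hidden constants. We take union bounds over polynomially many such events.

The *answer* to an item pair is its order, encoded as $\pm1$. A *tuple* is a set of $O(1)$ item pairs, and a *pattern* is a vector of answers to it. We often use the fact that $k$ distinct vectors are pairwise separated by at most $k-1$ coordinates (Bondy, 1972). To see this, add coordinates one at a time, each splitting a class of vectors not yet separated.

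**Probes.** A *probe* has at most $|X|$ *slots* and at most $K$ *layouts*, where the constant $K$ depends only on $p$. A layout places distinct items in some of the slots. The slots are mapped to distinct uniformly random positions. We then make one call per layout, filling the other positions arbitrarily.

To support recursion, we let an adversary *block* positions before each probe, provided their number plus $|X|$ is at most $pn/4$. Slots are mapped only to unblocked positions. At most $(p/2)\binom n2$ position pairs touch a blocked position. Hence, conditional on the past,
$$\Pr(\text{two given slots report true answers in every layout})\ge p/2\ge q.\tag{1}$$
All guarantees below hold against every adversary that chooses the blocked positions and the unreliable answers, seeing all coins tossed so far.

Subroutines on disjoint subsets of $X$ can share probes. We place their slots one subroutine at a time and regard the positions already used as blocked.

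**Lemma A.1.** *Suppose $k$ subroutines on disjoint sets each fail with probability at most $1/2$ against every adversary. When they run in parallel, all fail with probability at most $2^{-k}$.*

*Proof.* Let $V_i$ be the supremum, over adversaries, of the probability that subroutine $i$ fails given its own history. Reveal the joint run one move at a time. A move is a coin toss, a blocking, a placement of slots or a set of answers, and it belongs to one subroutine. It changes only that subroutine's $V_i$ and does not increase its conditional expectation. Thus $\prod_iV_i$ is a supermartingale. It starts at most $2^{-k}$ and ends as the indicator that all fail. ∎

**Polls.** A *star forest* is a union of vertex-disjoint stars, each with a designated center. A family of tuples is *light* if either

- every item occurs in $O(1)$ tuples, or
- every tuple lies within one star of a fixed star forest, and every leaf occurs in $O(1)$ tuples.

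A light family can be colored with $O(1)$ colors so that tuples of one color share no items, except centers in the second case. One probe handles a color. Each tuple receives two slots and shows its pairs there successively. In the second case, the tuples of a star share the slot holding its center.

To *poll* the family, repeat these probes $B$ times. For each tuple, *list* the patterns reported in at least a fraction $q/2$ of the repetitions. By (1) and Azuma's inequality, with $c_0=q^2/2$,
$$\text{each list has at most }\Lambda\text{ patterns and misses the true one with probability at most }e^{-c_0B}.\tag{2}$$

### A.2 Compressing Comparisons

A procedure *compresses* a set $E$ of item pairs to $E'\subseteq E$ if it outputs $E'$ and a rule that, w.h.p., maps the true answers on $E'$ to the true answers on $E$. The procedure is not told the true answers on $E'$.

The next two lemmas can each be applied to many sets in the same probes, provided the sets use disjoint items or are disjoint substars of one star forest. In both cases, the union of the polled families is light.

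**Lemma A.2 (small sets).** *Let $E$ be either (a) all pairs of at most $w$ items, or (b) a star or matching with at most $w$ pairs. Then $O(\ell)$ probes compress $E$ to $O(1)$ pairs.*

*Proof.* Let $H$ be the set of hypotheses: all rankings in case (a), and all answer vectors in case (b). Then $\ln|H|=O(\sqrt\ell\log\ell)$. Put $J=12\Lambda^2$. It suffices to find fewer than $J$ candidates that include the truth w.h.p., and then take pairs separating them. We may assume $|H|\ge J$.

We perform $R$ steps, each polling a light family. A hypothesis *survives* a step if its pattern on every tuple is listed. Otherwise it is *refuted*, and its weight, initially 1, is halved. Define
$$\Phi=\sum_{S\subseteq H,\ |S|=J}\ \prod_{z\in S}\operatorname{weight}(z).$$
Draw $S$ with probability proportional to its term, and let $\mu$ be the law of a uniform member of $S$. Every hypothesis has mass at most $1/J$.

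*One step.* We choose tuples so that the survivors have mass at most $1/4$, whatever the lists are.

Starting from $H$, split a part according to its answer on some pair whenever both sides have mass at least $1/J$. This ends with at most $J$ parts. Put all splitting pairs in one tuple. Different parts have different patterns on this tuple, so at most $\Lambda$ parts contain survivors.

Fix a part $\Gamma$, and orient every pair by the $\mu$-majority within $\Gamma$, breaking ties arbitrarily. On every pair, the minority has mass below $1/J$. In case (a), take a directed Hamiltonian path in this tournament and let $P$ be its set of edges. In case (b), let $P=E$. In both cases, at most one hypothesis agrees with the majority on all of $P$.

Order $P$ greedily as $e_1,e_2,\dots$. Here $\Gamma_i$ consists of the members of $\Gamma$ whose first disagreement with the majority is on $e_i$, and $e_i$ is chosen to maximize $\mu(\Gamma_i)$. Then
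$$1/J>\mu(\Gamma_1)\ge\mu(\Gamma_2)\ge\cdots.$$
Cut the sequence into consecutive tuples of $J$ pairs, the last possibly shorter.

Within a tuple, different sets $\Gamma_i$ give different patterns, so at most $\Lambda$ of them contain survivors. The first tuple thus contributes surviving mass at most $\Lambda/J$. Each later tuple contributes at most $\Lambda/J$ times the total mass of the sets in the preceding tuple. Including the hypothesis that never disagrees, the survivors in $\Gamma$ have mass at most $(2\Lambda+1)/J$.

Over $\Lambda$ parts, this is at most $3\Lambda^2/J=1/4$. The family formed by all parts is light and has at most $1+Jw$ tuples.

*All steps.* All members of $S$ survive with probability at most $1/4$. Each step therefore multiplies $\Phi$ by at most $\frac14+\frac34\cdot\frac12=\frac58$.

Take $R=\Theta(\ell/\log\ell)$ with $R\ge9J\ln|H|$. The candidates are the hypotheses refuted at most $R/(2J)$ times. If there were $J$ of them, then
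$$2^{-R/2}\le\Phi\le|H|^J(5/8)^R\le(5e^{1/9}/8)^R,$$
which is false.

Finally, use $B=\Theta(\log\ell)$ repetitions per poll. With a large enough constant, $c_0B\ge8J$, and each step refutes the truth with conditional probability at most $e^{-c_0B/2}$. The truth then fails to be a candidate with probability at most $2^Re^{-c_0BR/(4J)}\le e^{-c_0BR/(8J)}$. Since $BR=\Theta(\ell)$, the lemma follows. The computation is polynomial because $|H|^J=s^{o(1)}$. ∎

**Lemma A.3 (prediction).** *Let $C$ be a star or matching. With $O(1)$ probes, we can select $O(1)$ anchor pairs in $C$, skip at most $|C|/10$ pairs, and produce a rule that predicts every unskipped answer from the true answers on the anchors. Each fixed pair is unskipped and mispredicted with probability at most $1/10$.*

*Proof.* Let $N=|C|$, and let $z\in\{\pm1\}^C$ be the truth. If $N$ is bounded, make every pair an anchor. Otherwise put
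$$k=10\Lambda,\qquad\beta=\frac1{130k},\qquad\kappa=\frac{2^\Lambda}\beta,$$
and fix an even integer $D\ge72\kappa^2$.

For all large $N$, one can construct in polynomial time a $D$-regular graph on $C$ whose nontrivial eigenvalues have absolute value at most $3\sqrt D$ (Alon, 2021, Theorem 1.3). Let $A$ be the square of its random-walk matrix. Then $A$ is doubly stochastic and
$$A\preceq\mathbf1\mathbf1^\top/N+I/(8\kappa^2).$$

*A low-dimensional space.* Poll the $N$ neighborhoods, with miss probability at most $\beta^2$ each. Divide each neighborhood into at most $2^\Lambda$ *types*, where two coordinates have the same type if they are equal in every listed pattern. Discard types smaller than $D/\kappa$. This removes at most $\beta D$ coordinates per neighborhood. Define
$$M=\frac1D\sum_{\text{neighborhoods}}\ \sum_{\text{retained types }U}\frac{\mathbf1_U\mathbf1_U^\top}{|U|}.$$
Each inner sum is a projection supported on its neighborhood, so $0\preceq M\preceq I$. Also $0\le M_{xy}\le\kappa A_{xy}$.

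Let $\Pi$ project onto the eigenvectors of $M$ with eigenvalue at least $1/2$, and let $d$ be its rank. We claim $d\le64\kappa^4$.

Put $\pi_x=\sqrt{\Pi_{xx}}$ and $W_{xy}=\Pi_{xy}^2/(\pi_x\pi_y)$, with $0/0=0$. By the Schur product theorem, $W$ is positive semidefinite. Its trace is $d$, and $\sum W_{xy}\le\sum|\Pi_{xy}|\le N\sqrt d$. Cauchy–Schwarz gives
$$\frac{d^2}4\le\operatorname{tr}(M\Pi)^2\le\kappa^2\Big(\sum A_{xy}\pi_x\pi_y\Big)\Big(\sum A_{xy}W_{xy}\Big)\le\kappa^2d\Big(\sqrt d+\frac d{8\kappa^2}\Big).$$
Rearranging proves the claim.

*An approximate answer.* By Markov's inequality, with probability at least $1-\beta$, at most $\beta N$ lists miss the truth. In every other neighborhood, $z$ is constant on each type. Thus $z^\top Mz\ge(1-2\beta)N$, and
$$\|z-\Pi z\|^2\le2z^\top(I-M)z\le4\beta N.$$
Take a $\sqrt{\beta N}$-net of the ball of radius $\sqrt N$ in the range of $\Pi$. It has $O(1)$ points, and one lies within $3\sqrt{\beta N}$ of $z$. The sign vector of that point has at most $9\beta N$ errors.

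Sample $O(1)$ uniform anchors. Let $\hat z$ be the sign vector from the net with the fewest errors on them. By Hoeffding's inequality, $\hat z$ has at most $10\beta N$ errors, except with additional probability $\beta$. The rule can compute $\hat z$ once it is given the anchors' answers.

*Spreading the errors.* Now partition $C$ uniformly at random into tuples of size $k$, making any leftover pairs anchors. Poll these tuples with miss probability at most $\beta$. In each tuple, skip at most $\Lambda-1$ coordinates that separate the listed patterns. Predict the others using the listed pattern that agrees with $\hat z$ on the skipped coordinates, or arbitrarily if there is none.

An unskipped $x$ is predicted correctly if its list contains the truth and $\hat z$ is correct on the other members of its tuple. The partition is independent of $\hat z$. The error probability is therefore at most $3\beta+10\beta k\le1/10$. ∎

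**Lemma A.4 (batches).** *Suppose every item of $X$ names $O(1)$ partners. Then $O(\ell)$ probes compress the resulting pairs to $O(1)$ pairs.*

*Proof.* First consider a star or matching. Run $T=\Theta(\ell)$ rounds, with $T\ge6\ell$. In each round, group the pairs by how often they have been skipped, and apply Lemma A.3 to all groups in parallel.

The sum over pairs of $2^{\text{number of skips}}$ grows by a factor at most $1.1$ per round. Every pair is therefore skipped at most $\ell+T\log_21.1\le T/3$ times. By Azuma's inequality, a fixed pair is mispredicted at least $T/3$ times with probability at most $e^{-T/10}$. So w.h.p., the majority of its predictions is correct for every pair.

This compresses the set to the $O(\ell^2)$ anchors. Divide them into blocks of at most $w$ and apply Lemma A.2 to all blocks. Four such passes leave $O(1)$ pairs.

For a star forest, compress all stars in parallel. The remaining pairs form $O(1)$ matchings, which we compress in turn.

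Finally, a graph in which every item names at most one partner is 3-colorable, since each component has at most one cycle. The pairs named by items of one color form a star forest. The given batch is thus a union of $O(1)$ star forests. ∎

An *assisted* procedure may use probes and may also submit batches, as in Lemma A.4, to a truthful oracle.

**Lemma A.5 (removing the oracle).** *Suppose an assisted procedure sorts $X$ w.h.p., using at most $m$ probes and $r\le\ell$ batches. Then $\Lambda m+O(r\ell)$ probes, with no oracle, give at most $\Lambda$ rankings that include the true one w.h.p.*

*Proof.* Maintain at most $\Lambda$ copies of the procedure, each making its own probes. Stop any copy that exceeds the bounds of a successful run.

At an oracle step, compress each copy's batch and try all answers on the remaining $O(1)$ pairs. Create one child for each distinct answer vector obtained. W.h.p., the copy that has received only true answers has a child that also has.

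Any two children descend from different answers to some pair. Choose one such pair for every two children, and poll the resulting tuple with $O(\ell)$ repetitions. Keep a child if some listed pattern takes its side in all of its disputes. A pattern can do this for at most one child, so at most $\Lambda$ remain. The true pattern does it for the true child, which remains w.h.p. ∎

### A.3 Sorting with the Oracle

A *chain* is a subset whose true order is known. It is *$g$-dense* in a set if every $g$ consecutive items of that set, in the true order, include a member of the chain. The next three lemmas can run on many disjoint sets using the same probes and batches.

**Lemma A.6 (insertion).** *Given a $g$-dense chain $Y\subseteq X$, an assisted procedure with $O(\ell)$ probes and one batch w.h.p. partitions $X$ into ordered intervals of size $O(g\ell^\Lambda)$.*

*Proof.* Put $u=2\Lambda(\ell+1)^\Lambda$. Cut $Y$ into $k$ consecutive blocks of $u$ items and a remainder smaller than $u$. Let $y_i$ be the first item of block $i$. The *cell* $c(x)\in\{0,\dots,k\}$ of an item $x$ is the number of indices $i$ with $y_i\le x$ in the true order. Cells are intervals of size $O(ug)$, and the cells of chain members are known.

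A *test* is a subset of $\{1,\dots,k\}$ of the form
$$\{a+\epsilon2^{i_1},\dots,a+\epsilon2^{i_\Lambda}\},\qquad a\in\mathbb Z,\quad\epsilon=\pm1,\quad0\le i_1<\dots<i_\Lambda\le\ell.$$
Every block index belongs to at most $u$ tests. We can therefore give each test a private pivot from each of its blocks.

Use a probe with one slot for each $x\notin Y$ and one for each test. The former always holds $x$, and the latter shows the test's pivots successively. Repeat $O(\ell)$ times and form a list for every item and test. As in (2), each list has at most $\Lambda$ patterns, and w.h.p. all lists contain the truth.

If a test does not contain $c(x)$, then $x$ follows its pivot from block $i$ exactly when $i<c(x)$. Call a cell $c$ *plausible* for $x$ if the pattern it predicts in this way is listed for every test not containing $c$. W.h.p., the true cell is plausible.

We claim that fewer than $2\cdot5^{2\Lambda}$ cells are plausible. Otherwise, start with the set $P_0$ of plausible cells and repeatedly keep the most populated fifth of its range. This gives sets $P_0\supseteq\dots\supseteq P_{2\Lambda}$ with $|P_{2\Lambda}|\ge2$ and $\operatorname{diam}P_{i+1}\le\operatorname{diam}P_i/5$.

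Fix $a\in P_{2\Lambda}$. For each $i<2\Lambda$, take a point of $P_i$ farthest from $a$. Its distance lies between $\operatorname{diam}P_i/2$ and $\operatorname{diam}P_i$. At least $\Lambda$ of these points are on the same side of $a$. Their distances $d_1<\dots<d_\Lambda$ satisfy $d_1>1$ and $d_j>2d_{j-1}$.

Each of the open intervals $(0,d_1),(d_1,d_2),\dots,(d_{\Lambda-1},d_\Lambda)$ thus contains a power of two. These powers define a test on which $a$ and the $\Lambda$ chosen cells predict $\Lambda+1$ distinct patterns. They cannot all be listed, which proves the claim.

Ask the oracle to compare $x$ with $y_c$ for each plausible $c\ge1$. The largest such $c$ with $y_c<x$, or 0 if there is none, is $c(x)$. ∎

**Lemma A.7 (refinement).** *A set of $b\ge\ell^{12\Lambda+13}$ items can w.h.p. be partitioned into ordered intervals of size at most $b^{3/4}$, using $O(\ell)$ probes and two batches.*

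*Proof.* Choose $\lceil b^{1/3}\rceil$ random items as *hubs*. Every other item picks a uniformly random pair of hubs and is compared with both by the oracle. Two hubs are *certified* if an item that picked them lies between them. This reveals their order.

Take $g=\Theta(b^{2/3}\ell)$ with a large constant. W.h.p., every $g$ consecutive items include a hub. Also w.h.p., any two hubs with at least $g$ items between them are certified, because each non-hub picks them with probability $\Omega(b^{-2/3})$.

Grow a chain by inserting hubs, for as long as possible, while keeping consecutive members certified. The result is $3g$-dense. Otherwise, the middle third of an uncovered window would contain a hub certified against every member, and that hub could be inserted.

Lemma A.6 now gives intervals of size $O(b^{2/3}\ell^{\Lambda+1})\le b^{3/4}$. ∎

**Lemma A.8 (finishing).** *A set of $\ell^{O(1)}$ items can w.h.p. be sorted with $O(\ell)$ probes and $O(1)$ batches.*

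*Proof.* Lemma A.2(a), followed by one batch, sorts disjoint sets of at most $w$ items.

Columnsort (Leighton, 1985) sorts an $r\times c$ matrix when $r$ is even, $c$ divides $r$ and $r\ge2(c-1)^2$. It uses four rounds of column sorting, with fixed rearrangements and padding by $\pm\infty$. Thus four layers of sorters of size $r$ sort $\Omega(r^{3/2})$ items. Nesting this construction $O(1)$ times sorts $w^{O(1)}$ items with $O(1)$ layers of sorters of size at most $w$. ∎

### A.4 Proof of Theorem 2.1

We construct an unassisted procedure $\mathrm{Sort}(X,s)$ for $|X|\le s$ and $s\ge2$. It uses at most $m(s)=O(\log s)$ probes and returns at most $\Lambda$ rankings. These include the true order of $X$ with probability at least $1-s^{-2}$.

For $s$ below a sufficiently large constant, poll the tuple of all pairs and return the listed patterns that are rankings. For larger $s$, put $t=\lfloor s^{1/(2\Lambda)}\rfloor$ and consider this assisted procedure.

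1. Apply Lemma A.7 to all intervals larger than $t$, starting with $X$. After $O(1)$ rounds, every interval has size at most $t$.
2. In every interval, assign each item independently and uniformly to one of $k=\Theta(\ell)$ parts. W.h.p., each part meets every window of $g$ consecutive items of its interval, for some $g=O(\ell^2)$.
3. Run $\mathrm{Sort}(\cdot,t)$ on all parts in parallel, using $m(t)$ probes. By Lemma A.1, w.h.p. at least one run succeeds in every interval.
4. Ask the oracle about all consecutive pairs in all returned rankings. Each item names at most $\Lambda$ partners. In each interval, select a ranking that passes every check. It is a $g$-dense chain.
5. Apply Lemma A.6 to these chains, obtaining intervals of size $O(\ell^{\Lambda+2})$.
6. Sort these intervals by Lemma A.8.

This uses $m(t)+O(\ell)$ probes and $O(1)$ batches. Lemma A.5 turns it into $\mathrm{Sort}(X,s)$, with
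$$m(s)\le\Lambda\,m(t)+C\log s$$
for a constant $C$. Since $\Lambda\log t\le\frac12\log s$, induction gives $m(s)\le C'\log s$ for any $C'\ge2C$ that covers the base cases.

The number of layouts per probe is bounded by the same constant $K$ at every depth. The number of calls is therefore $O(\log s)$. Each invocation does polynomial work and makes $O(s\ell)$ recursive calls of size $t$, so the total time is polynomial.

It remains to handle all $n$ items. Split them into $\lceil16/p\rceil$ nearly equal groups. For large $n$, any two groups together have at most $s=\lfloor pn/4\rfloor$ items. Run $\mathrm{Sort}$ on each such union in turn. Combining one output from every run in all consistent ways gives $O(1)$ complete rankings. They include $\sigma$ with probability $1-O(n^{-2})$. For bounded $n$, take all rankings instead.

Choose $O(1)$ item pairs that separate these candidates. Show them successively at a uniformly random position pair, and repeat $O(\log n)$ times. Each repetition reports the true pattern with probability at least $p>1/(L+1)$. Keep the candidates whose patterns have frequency greater than $1/(L+1)$. At most $L$ remain, and the total failure probability is at most $1/n$. ∎

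### A.5 Proof of Theorem 3.1

**Part (a).** Let $N=\binom n2$. A *trial* consists of $L$ groups of $\lceil N^{1-1/L}\rceil$ independent shuffles. Fix item pairs $e_1,\dots,e_L$. Call a position pair *common* if it holds $e_j$ in some call of group $j$, for every $j$.

A given position pair holds $e_j$ during group $j$ with probability at least $\frac12N^{-1/L}$. The groups are independent, so the number $Z$ of common position pairs has $\mathbb EZ\ge2^{-L}$.

For two distinct position pairs, the events of being visited in a group are negatively correlated, since $1-2/N\le(1-1/N)^2$. Hence $\mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2$, and $\Pr(Z>0)\ge2^{-L-1}$.

When $Z>0$, select a common position pair uniformly and record its answers to $e_1,\dots,e_L$. By symmetry, the selected pair is uniform among all $N$. The record is therefore true with probability at least $p$.

Run $O(\log n)$ trials. By Chernoff and union bounds, with probability at least $1-1/n$, every sequence $e_1,\dots,e_L$ has its true pattern in more than a fraction $1/(L+1)$ of its records. Output all rankings whose patterns meet this threshold for every sequence. Any $L+1$ rankings are separated by $L$ pairs, so at most $L$ qualify.

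**Parts (b) and (c).** Choose a uniformly random *base order* and designate its first $10\lambda$ disjoint adjacent pairs as *special*. Obtain $\sigma$ by swapping one uniformly random special pair $r$. The ranker always returns the base order with some special pairs swapped. Each position pair uses independent randomness to decide whether to swap a special pair that it holds.

Suppose this can be arranged so that, for some $k\ge1$:

1. each position pair always answers truthfully with probability at least a constant $p'>p$; and
2. if a position pair holds at most $k$ distinct special pairs over the entire run, the law of its decisions does not depend on $r$.

By the first property, the ranker is $p$-reliable with probability $1-o(1)$.

Fix $m$ prompts. A position pair holds at most $m$ distinct item pairs. For large $n$, it therefore holds $k+1$ given special pairs with probability at most $(3m/n^2)^{k+1}$. Some position pair holds more than $k$ special pairs with probability at most
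$$n^2(30\lambda m/n^2)^{k+1}.$$
This is at most $1/10$ if $m\le n^{2-2/(k+1)}/(300\lambda)$.

Outside that event, the outputs are independent of $r$ given the base order, so a list of $\lambda$ rankings includes $\sigma$ with probability at most $1/10$. The overall success probability is at most $1/5+o(1)$. Thus $\Omega(n^{2-2/(k+1)})$ calls are necessary. We now give three constructions.

*With memory.* Part (b) is trivial for $L=1$, so let $k=L-1\ge1$. Give each position pair a uniform label in $\{0,\dots,L-1\}$. With label 0, it swaps only $r$. With label $i\ge1$, it swaps only the $i$th distinct special pair other than $r$ that it encounters.

It is truthful with probability at least $1/L>p$. If it encounters $j\le L-1$ special pairs, each is the only one swapped with probability $1/L$, and none is swapped with the remaining probability. This does not depend on $r$, proving (b).

*Without memory, $p<1/2$.* Each position pair decides once, by a fair coin, whether to swap only $r$ or every special pair except $r$. Each single decision is a fair coin, so both properties hold with $k=1$.

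*Without memory, general $k$.* Each position pair draws one swap bit for every special pair. Start with the law that draws $t$ uniformly from $[0,1]$ and then draws independent Bernoulli$(t)$ bits. This law does not depend on $r$. On the event that bit $r$ equals 1, the variable $t$ has measure $t\,dt$.

By Riesz representation, there is a polynomial $g$ such that
$$\int_0^1f(t)g(t)\,t\,dt=f(0)\qquad\text{for all polynomials }f\text{ of degree at most }k.$$
Put $p_k=1/\max_{[0,1]}|g|$. Replace the measure $t\,dt$ by the nonnegative measure
$$p_k\delta_0+(1-p_kg(t))\,t\,dt,$$
keeping the other bits independent Bernoulli$(t)$ given $t$.

Integrals of polynomials of degree at most $k$ are unchanged. Hence the total mass and the joint law of any $k$ bits are unchanged. The atom at zero swaps only $r$. Both properties therefore hold whenever $p<p_k$. Taking $2/(k+1)\le\varepsilon$ proves (c). ∎

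### A.6 Proofs for Section 4

Fix a base order, and divide it into $\lfloor n/2\rfloor$ disjoint adjacent pairs, called *special*.

**Proof of Proposition 4.1.** Since $p<1/L$, we can partition the position pairs into sets $G_1,\dots,G_L$, each of density at least $p$. The ranker returns the base order, except that for each $r\le L$ it swaps special pair $r$ when that pair sits on $G_r$.

Let $\sigma_r$ be the base order with only pair $r$ swapped. This one ranker is $p$-reliable for every $\sigma_r$, with reliable set $G_r$. A list of fewer than $L$ rankings misses some $\sigma_r$ with probability at least $1/L$. ∎

**Proof of Proposition 4.2.** Fix $p'\in(p,1)$, and put each position pair in $G$ independently with probability $p'$. Put each special pair in a set $Z$ independently with probability $n^{-1/2}$. Let $\sigma$ be the base order with the members of $Z$ swapped.

The ranker returns the base order, swapping a member of $Z$ exactly when it sits on $G$. It is memoryless. With probability $1-o(1)$, it is $p$-reliable and $|Z|\le\sqrt n$.

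By averaging, consider a deterministic algorithm with $m\le c\log n$ calls, where $c$ is small enough that $(1-p')^m\ge n^{-1/10}$. Let $U$ be the set of special pairs that never sit on $G$ during its run.

Fix $Z$ with $|Z|\le\sqrt n$. The run depends on $G$ only through the at most $m\sqrt n$ position pairs visited by members of $Z$. Conditional on their status, the run is fixed, and the other position pairs belong to $G$ independently with probability $p'$.

At most $m^2\sqrt n$ special pairs visit those exposed position pairs. Each special pair shares a position pair with at most $m^2$ special pairs, counting itself. We can thus choose $n/(4m^2)$ special pairs that visit pairwise disjoint sets of unexposed position pairs. Each lies in $U$ independently with probability at least $n^{-1/10}$. Hence $|U|\ge n^{4/5}$ with probability $1-o(1)$.

Now condition on $G$ and the transcript. These determine $U$ and reveal membership in $Z$ only for special pairs outside $U$. The pairs in $U$ retain their independent prior. When $|U|\ge n^{4/5}$, every ranking therefore has posterior probability at most
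$$(1-n^{-1/2})^{|U|}\le e^{-n^{3/10}}.$$
A list of $n$ rankings succeeds with probability $o(1)$. ∎

**Proof of Proposition 4.3.** Repeat each call of a probe $O(\gamma^{-2}\log(2K))$ times, and take majorities pair by pair. Two slots placed on $G$ then report true answers in all layouts with probability at least $1/2$. So (1) still holds with lower bound $q=p/4$. Lemmas A.2–A.8 use no other property of the ranker.

Replace steps 1–5 of Appendix A.4 by $O(\log\ell)$ rounds of Lemma A.7, which leave intervals of size $\ell^{O(1)}$. Then apply Lemma A.8. This avoids both the recursion and Lemma A.1. It uses $O(\ell\log\ell)$ probes and $O(\log\ell)$ batches, so Lemma A.5 gives a total of $O(\ell\log\ell)$ probes.

Combine the groups as before. In the last poll, repeat each call a sufficiently large constant number of times that the true pattern is still reported with a constant probability greater than $1/(L+1)$. ∎
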